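\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,url}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\bc}{{\bf c}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bm}{{\bf m}}
\newcommand{\bI}{{\bf I}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\gm}{{\rm geomed}}

\begin{document}

\title{A Midpoint Proof of Convergence for Robust Over-The-Air Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the convergence theorem of Sifaou and Li for over-the-air federated learning under Byzantine attacks. The usual analysis of the geometric median compares its cost with the cost of a target point. We compare it instead with the cost of the point halfway to the target. The parallelogram law then gives a sharp mean-square bound whose constant is the square root of the usual one. With this bound, the theorem follows from the contraction of a gradient step, the triangle inequality, and the convexity of the square. No parameter is tuned and no variance is decomposed. The same argument allows larger step sizes and gives a smaller asymptotic error.
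\end{abstract}

\section{Introduction}

In federated learning (FL), a central server (CS) trains a model from updates that clients compute on their own data. Over-the-air computation saves bandwidth by letting the wireless channel add these updates. However, the CS then sees only a sum, which one Byzantine client can corrupt at will. Sifaou and Li \cite{SL21} addressed this by scheduling the clients in $G$ groups and taking the geometric median of the group averages. Their main theorem shows that, with $B<G/2$ attackers, the mean-square error decreases linearly to a floor proportional to $C_\alpha^2$, where
$$
\alpha=\frac BG,\qquad C_\alpha=\frac{2-2\alpha}{1-2\alpha}\geq 2.
$$

The proof in \cite{SL21} builds on the work of Wu \emph{et al.} \cite{Wu20} and imports from it a lemma on the geometric median. That lemma squares a first-moment estimate with constant $C_\alpha$, the constant found by Minsker for Banach spaces \cite[Lemma 2.1(b)]{Minsker15}. The same estimate is used in \cite{Allouah23} and in recent work \cite{Bolatov26,Gaucher26}. For Hilbert spaces, Minsker obtained a better constant from a directional derivative \cite[Lemma 2.1(a)]{Minsker15}, but his bound involves the largest error of the good points rather than their mean-square error. General analyses of robust gradient methods are also available \cite{Gaucher26,Ruan26}. They take the robustness of the aggregation rule as an input, and so do not remove the need for such a lemma.

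In this work, we prove the theorem of \cite{SL21} in full, together with the median inequality that it needs. The new step is to test the optimality of the median at a midpoint. This gives a mean-square bound directly, with $C_\alpha$ in place of $C_\alpha^2$, and leaves enough room to add all the remaining errors by the triangle inequality. Viewing a round as an exact gradient step plus an aggregation error is not new. It is done in \cite{SL21}, and the unsquared form that we use appears in \cite{Chen17,Yin18}.

Section \ref{model} recalls the algorithm. Section \ref{approach} explains the idea of the proof, Section \ref{analysis} states the result, and Section \ref{conclusion} concludes. The whole proof is in the Appendix.

\section{System Model}
\label{model}
We use the setting of \cite[Theorem 1]{SL21}, with one local step per round and a constant step size $\eta>0$. Client $n$ has a fixed dataset with average loss $f_n:\mathbb{R}^p\to\mathbb{R}$. The goal is to find the minimizer $\bw^*$ of $f=\frac1N\sum_{n=1}^N f_n$, starting from a given $\bw_0$.

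\subsection{Analog over-the-air FL}
In round $t$, each honest client $n$ draws a uniform sample index $i_n^t$ and forms the update
$$
\bm_t^n=-\eta f'_{n,i_n^t}(\bw_t).
$$
The clients are split at random into $G$ groups, each with its own time slot. Let $\mathcal{K}_{t,g}$ be the set of members of group $g$ whose channel magnitude exceeds $h_{\min}$. These clients invert their channels and transmit with the gain \cite{Sery21}
\begin{equation}
\rho_t=\sqrt{\frac{P}{\max_n\ex\|\bm_t^n\|^2}},
\label{rho}
\end{equation}
where $P$ is the power budget and $n$ ranges over the honest clients. From a group without attackers, the CS obtains
\begin{equation}
\bu_g^t=\frac{1}{|\mathcal{K}_{t,g}|}\sum_{n\in\mathcal{K}_{t,g}}\bm_t^n+\frac{\tilde\bz_{t,g}}{\rho_t h_{\min}|\mathcal{K}_{t,g}|},
\label{group}
\end{equation}
where $\tilde\bz_{t,g}\sim\mathcal{N}({\bf 0},\sigma^2\bI_p)$. As in \cite{SL21}, this presupposes that $\mathcal{K}_{t,g}$ is nonempty. The next model is
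\begin{equation}
\bw_{t+1}=\bw_t+\gm(\bu_1^t,\ldots,\bu_G^t),
\label{update}
\end{equation}
where the geometric median is any (measurably chosen) minimizer of the cost $\bx\mapsto\sum_g\|\bu_g^t-\bx\|$.

We write $\ex_t$ for expectation conditional on the earlier rounds and on the groups, channels, and gain of round $t$. The samples and the noise of round $t$ are drawn independently of this information.

\subsection{Byzantine attacks}
There are $B$ Byzantine clients, who may send anything in the slots of their groups. We call a group \emph{clean} if it contains none of them. In every round at least $G-B$ groups are clean and satisfy \eqref{group}. Nothing is assumed about the other vectors $\bu_g^t$.

\section{Proposed Approach}
\label{approach}
Let $\bv$ be a geometric median of $\bu_1,\ldots,\bu_G$, let $\mathcal{S}$ be a set of $G-B$ indices, and let $\bc$ be a target point. The usual argument observes that $\bv$ costs no more than $\bc$. We observe that it costs no more than $(\bv+\bc)/2$. Distances to a midpoint are tied to squared distances by the parallelogram law, and Lemma \ref{midpoint} in the Appendix deduces that
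\begin{equation}
\|\bv-\bc\|^2\leq\frac{C_\alpha}{|\mathcal{S}|}\sum_{g\in\mathcal{S}}\|\bu_g-\bc\|^2.
\label{key}
\end{equation}

We take $\bc$ to be the exact gradient update and measure every error in root mean square. Three parts of the proof in \cite{SL21} are then no longer needed.
\begin{itemize}
\item The imported lemma, which passes through a first-moment bound and the Cauchy--Schwarz inequality. The midpoint comparison reaches \eqref{key} in one step.
\item The weighted Young inequality, the choice of its weight, and the check of the resulting rational inequality in $\eta$. In root mean square, the one-round bound is already a convex combination.
\item The variance decomposition. We use neither the unbiasedness of the stochastic gradients nor their independence from the channel noise.
\end{itemize}
The last saving depends on the constant in \eqref{key}. With $C_\alpha^2$ in its place, the same argument would exceed the error floor of \cite{SL21} by a factor of up to $3/2$.

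\section{Convergence Analysis}
\label{analysis}
The hypotheses of \cite{SL21} are the following.
\begin{assumption}
\label{assump}
There are constants $\mu,L,K>0$ and $\delta,\kappa\geq0$ such that, for all $\bx,\by\in\mathbb{R}^p$ and every honest client $n$,
\begin{itemize}
\item[(i)] $f(\bx)\geq f(\by)+\langle f'(\by),\bx-\by\rangle+\frac\mu2\|\bx-\by\|^2$;
\item[(ii)] $\|f'(\bx)-f'(\by)\|\leq L\|\bx-\by\|$;
\item[(iii)] $\|f_n'(\bx)-f'(\bx)\|^2\leq\delta^2$;
\item[(iv)] $\ex\|f'_{n,i_n^t}(\bx)-f_n'(\bx)\|^2\leq\kappa^2$;
\item[(v)] $\ex\|f'_{n,i_n^t}(\bx)\|^2\leq K^2$.
\end{itemize}
\end{assumption}
Items (i) and (ii) imply $\mu\leq L$. Item (v) and \eqref{rho} imply
\begin{equation}
\rho_t\geq\frac{\sqrt P}{\eta K}\quad\text{for all }t,
\label{gain}
\end{equation}
and we assume only this consequence of (v). The distinction matters, because a gradient bound on all of $\mathbb{R}^p$ is incompatible with strong convexity \cite{Nguyen18}. Our proof makes no use of that conflict, and \eqref{gain} is free of it. For instance, \eqref{gain} holds if (v) is required only along the iterates, or for a fixed gain $\rho$ with $K=\sqrt P/(\eta\rho)$.

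\begin{theorem}
\label{main}
Suppose that items (i)--(iv) of Assumption \ref{assump} and \eqref{gain} hold, that $B<G/2$, and that $0<\eta\leq1/L$. Set
$$
\nu=\frac{\sqrt p\,\sigma K}{\sqrt P\,h_{\min}},\qquad A_0=\frac{C_\alpha}{\mu^2}(\delta+\kappa+\nu)^2.
$$
Then, for every $A\geq A_0$ and every $t\geq0$,
\begin{equation}
\ex\|\bw_t-\bw^*\|^2\leq(1-\eta\mu)^t\big(\|\bw_0-\bw^*\|^2-A\big)+A.
\label{bound}
\end{equation}
In particular, under Assumption \ref{assump}, if $B<G/2$ and $\eta<\frac{\mu}{2L^2}$, then \eqref{bound} holds with
\begin{equation}
A=\frac{2}{\mu^2}C_\alpha^2\left(\delta^2+\kappa^2+\frac{p\sigma^2}{Ph_{\min}^2}K^2\right).
\label{original}
\end{equation}
\end{theorem}
\begin{IEEEproof}
The proof is given in the Appendix.
\end{IEEEproof}
The last assertion is exactly \cite[Theorem 1]{SL21}. The first is stronger. It admits step sizes up to $1/L$, and as $\alpha\to1/2$ its error floor grows like $(1-2\alpha)^{-1}$ rather than $(1-2\alpha)^{-2}$. For the values $G=20$ and $B=9$ simulated in \cite{SL21}, we have $C_\alpha=11$, and $A_0$ is at most $3/22$ of \eqref{original}. If $m$ clients transmit in every group, the same proof replaces $\nu$ by $\nu/m$. This covers \cite[Theorem 1]{SL22}, which is proved under that condition.

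Although the proof does not need it, the constant in \eqref{key} is sharp for even $G$. On the real line, place $G/2$ points at $0$ and $G/2$ points at $1$, and let $\mathcal{S}$ omit $B$ of the latter. Then $\bv=1$ is a median, and \eqref{key} is an equality for $\bc=0$.

The inequality also bounds the distance from the median to the mean. Let $\bar\bu$ be the mean of $\{\bu_g\}_{g\in\mathcal{S}}$ and let $V=\frac{1}{|\mathcal{S}|}\sum_{g\in\mathcal{S}}\|\bu_g-\bar\bu\|^2$. The right side of \eqref{key} equals $C_\alpha(V+\|\bar\bu-\bc\|^2)$, so choosing $\bc=\bar\bu-(\bv-\bar\bu)/(C_\alpha-1)$ gives
$$
\|\bv-\bar\bu\|^2\leq(C_\alpha-1)V=\frac{G}{G-2B}\,V,
$$
with equality in the same example. For $B=0$ this is the classical mean--median inequality. For general $B$, the best constant is the robustness coefficient of the geometric median, whose computation is posed as an open problem in \cite{Bareilles26}. It therefore equals $G/(G-2B)$ when $G$ is even and ties between minimizers are broken in the worst way.

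\section{Conclusion}
\label{conclusion}
We have proved the convergence theorem of Sifaou and Li by comparing the geometric median with a midpoint. This one comparison replaces the imported lemma, and its constant is small enough that the sampling error, the data heterogeneity, and the channel noise can simply be added. As in the original theorem, the result concerns one local step per round and perfect channel knowledge.

\section*{Appendix}
We begin with the median inequality. It is the same as \eqref{key}, since $C_\alpha=2(G-B)/(G-2B)$.
\begin{lemma}
\label{midpoint}
Let $\bv$ be a geometric median of $\bu_1,\ldots,\bu_G\in\mathbb{R}^p$, and let $\mathcal{S}$ be a set of $G-B$ indices. For every $\bc\in\mathbb{R}^p$,
$$
(G-2B)\|\bv-\bc\|^2\leq2\sum_{g\in\mathcal{S}}\|\bu_g-\bc\|^2.
$$
\end{lemma}
\begin{IEEEproof}
Put $r=\|\bv-\bc\|$, and let $a_g$, $b_g$, $d_g$ be the distances from $\bu_g$ to $\bc$, $\bv$, $(\bv+\bc)/2$, respectively. By the parallelogram law, $a_g^2+b_g^2=2d_g^2+r^2/2\geq2rd_g$. Since $|b_g-r|\leq a_g$,
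$$
2r(d_g-b_g)\leq a_g^2+(b_g-r)^2-r^2\leq2a_g^2-r^2.
$$
Use this for $g\in\mathcal{S}$, and the triangle inequality $d_g-b_g\leq r/2$ for the other $B$ indices. As $\bv$ minimizes the cost,
$$
0\leq2r\sum_{g=1}^G(d_g-b_g)\leq2\sum_{g\in\mathcal{S}}a_g^2-(G-B)r^2+Br^2,
$$
which is the claim.
\end{IEEEproof}

We now prove Theorem \ref{main}. Fix $t$, put $\bc=-\eta f'(\bw_t)$, and let $\bv=\bw_{t+1}-\bw_t$ be the median in \eqref{update}. The exact gradient step obeys the classical bound (see, e.g., \cite[Sec.~1.4]{Polyak87})
\begin{equation}
\|\bw_t+\bc-\bw^*\|\leq(1-\eta\mu)\|\bw_t-\bw^*\|.
\label{contract}
\end{equation}
Indeed, $\bx\mapsto\bx-\eta f'(\bx)$ fixes $\bw^*$ and is $(1-\eta\mu)$-Lipschitz. For smooth $f$, this is because its Jacobian is symmetric with eigenvalues in $[1-\eta L,1-\eta\mu]\subset[0,1-\eta\mu]$. The Lipschitz bound passes to general $f$ by mollification, which preserves (i) and (ii).

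Write $\|X\|_t=(\ex_t\|X\|^2)^{1/2}$, which satisfies the triangle inequality. By (iii) and (iv), $\|\bm_t^n-\bc\|_t\leq\eta(\delta+\kappa)$ for every honest client. By \eqref{gain}, the noise term in \eqref{group} has $\|\cdot\|_t$-norm at most $\sqrt p\,\sigma/(\rho_th_{\min})\leq\eta\nu$. Hence every clean group satisfies
$$
\|\bu_g^t-\bc\|_t\leq\eta(\delta+\kappa+\nu).
$$
Let $\mathcal{S}$ consist of the first $G-B$ clean groups, a set that is fixed under $\ex_t$. Applying $\ex_t$ to \eqref{key} gives
$$
\|\bv-\bc\|_t\leq\eta\sqrt{C_\alpha}\,(\delta+\kappa+\nu)\leq\eta\mu\sqrt A.
$$
Together with \eqref{contract}, this yields
$$
\|\bw_{t+1}-\bw^*\|_t\leq(1-\eta\mu)\|\bw_t-\bw^*\|+\eta\mu\sqrt A.
$$
The right side is a convex combination. Squaring, using the convexity of the square, and taking expectations, we get
$$
\ex\|\bw_{t+1}-\bw^*\|^2-A\leq(1-\eta\mu)\big(\ex\|\bw_t-\bw^*\|^2-A\big),
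$$
and \eqref{bound} follows by induction.

For the last assertion, note that (v) implies \eqref{gain}, that $\frac{\mu}{2L^2}<\frac1L$, and that $C_\alpha\geq2$ gives
$$
\mu^2A_0\leq3C_\alpha(\delta^2+\kappa^2+\nu^2)\leq2C_\alpha^2(\delta^2+\kappa^2+\nu^2).
$$
Thus the value \eqref{original} is at least $A_0$, and the theorem is proved.

\end{document}
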